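# How much can a bandwidth selector gain in robust partly linear regression? Sharp bounds and the role of the empirical influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the mean square error of the three–step robust estimator of the regression parameter can be made by choosing its bandwidth from the data. We assume one linear covariate, an equispaced design without boundary effects, symmetric errors, smooth scores that are monotone in the residuals, known scales and a kernel of even order $\nu$. The leading bias is $A_1h^{2\nu}+A_0/(nh)$, and the second term is missing from the expansion behind the plug–in rule of Boente and Rodriguez (2008). Suppose that neither constant vanishes. Then the best deterministic bandwidth has order $n^{-1/(2\nu+1)}$ instead of $n^{-2/(4\nu+1)}$, and data–driven bandwidths can improve on it at first order. In a minimax sense, the best selector removes exactly one half of the efficiency loss of the robust estimator if $A_0A_1>0$, and all of it if $A_0A_1<0$. For selectors with empirical influence at most $\Gamma=o(\sqrt n)$ we give a second order lower bound, which is sharp once $\Gamma$ exceeds a small power of $n$. The bound changes form at $\Gamma=n^{1/(2\nu+1)}$, and above that order it is an explicit negative multiple of $\Gamma^2/n$. The optimal selectors use the error distributions, but not the unknown parameter or functions.

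*AMS Subject Classification:* Primary 62F35, Secondary 62G20.

*Key words and phrases:* Bandwidth Selectors; Empirical Influence; Lower Bounds; Partly Linear Models; Robust Estimation.

## 1 Introduction

Consider the partly linear model with fixed design points $t_i$,
$$y_i=\beta x_i+g(t_i)+\epsilon_i,\qquad x_i=\phi_1(t_i)+\eta_i. \tag{1}$$
To estimate $\beta$, one usually smooths both variables with a bandwidth $h$ and regresses one set of residuals on the other. For least squares and a kernel of order $\nu$, Linton (1995) expanded the mean square error to second order and found an optimal bandwidth proportional to $n^{-2/(4\nu+1)}$.

Bianco and Boente (2004) made both the smoothing and the regression robust. For this three–step estimator, Boente and Rodriguez (2008) gave an expansion of Linton's form, whose minimizer $h_{\mathrm R,opt}$ is again proportional to $n^{-2/(4\nu+1)}$. They constructed a selector with $\widehat h/h_{\mathrm R,opt}\to1$ almost surely. They also introduced an empirical influence measure for selectors and studied it numerically.

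We ask how much better any selector could do, and find that the answer is governed by that influence measure. A robust estimator is in general inefficient, so part of its error can be estimated from the sample. By reacting to that part, a selector can make the bias cancel it. The bandwidth must then be sensitive to the observations, and the bias must have the right sign.

Let $\sigma_{\mathrm R}^2$ be the asymptotic variance of the robust estimator and $\sigma_{\mathrm E}^2$ the information bound. Under the assumptions of Section 2, the leading bias is $A_1h^{2\nu}+A_0/(nh)$. When $A_0A_1\ne0$ and $\sigma_{\mathrm R}>\sigma_{\mathrm E}$, we prove the following for bandwidths between $n^{-1+\alpha}$ and $n^{-\alpha}$, with $\alpha>0$ arbitrarily small.

- The best deterministic bandwidth has order $n^{-1/(2\nu+1)}$, so $h_{\mathrm R,opt}$ is too small.
- Over all selectors, the minimax value of $n$ times the mean square error tends to $(\sigma_{\mathrm R}^2+\sigma_{\mathrm E}^2)/2$ if $A_0A_1>0$, and to $\sigma_{\mathrm E}^2$ if $A_0A_1<0$.
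- Selectors with influence $o(n^{1/(2\nu+1)})$ cannot improve uniformly on the best deterministic bandwidth at the second order scale $n^{-(2\nu-1)/(2\nu+1)}$. With influence $\Gamma$, where $n^{1/(2\nu+1)}\ll\Gamma\ll\sqrt n$, the best value is $\sigma_{\mathrm R}^2-(4\nu^2\lambda^2+o(1))\Gamma^2/n$. Here $\lambda$ is the $L^1$ distance from the influence function of the estimator to the multiples of the efficient score.

Bias terms of order $1/(nh)$ are known for other semiparametric estimators; see Ichimura and Linton (2005) and Cattaneo and Jansson (2018). Jones and Sheather (1991) used such a term to cancel smoothing bias. The closest lower bounds are those of Golubev and Härdle (2000, 2002) and Dalalyan, Golubev and Tsybakov (2006). They describe the excess over the information bound, and so they do not say what tuning can do for a given inefficient estimator. The special role of efficiency in second order comparisons is discussed by Bickel, Chibisov and van Zwet (1981).

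In curve estimation, Hall and Johnstone (1992) studied selectors aimed at the bandwidth that is best for the sample at hand. More recently, Dæhlen, Hjort and Hobæk Haff (2026) derived limit laws for estimators with data–driven tuning parameters, and Iverson, Kamath, Mouzakis and Smith (2026) bounded from below the empirical sensitivity of accurate estimators of a mean. We know of no earlier bound on the gain that a selector of given influence can produce.

Section 2 describes the estimator and the assumptions. Section 3 gives the expansion and the bound for unrestricted selectors, and Section 4 computes the constants in an example. Selectors of limited influence are treated in Section 5. The proofs are collected in the Appendix.

## 2 The three–step estimator

Put $\phi_0=\beta\phi_1+g$, $u_{1i}=\eta_i$ and $u_{0i}=\beta\eta_i+\epsilon_i$, so that $y_i=\phi_0(t_i)+u_{0i}$. Let $w_{ij}=(nh)^{-1}K((t_j-t_i)/h)$. Scales are taken as known and are absorbed in the score functions.

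**Step 1:** For $1\le i\le n$, let $\widehat\phi_0(t_i)$ and $\widehat\phi_1(t_i)$ be the smallest roots in $a$ of $\sum_jw_{ij}\Psi_0(y_j-a)$ and $\sum_jw_{ij}\Psi_1(x_j-a)$, respectively.

**Step 2:** With $\widehat u_i=y_i-\widehat\phi_0(t_i)$ and $\widehat\eta_i=x_i-\widehat\phi_1(t_i)$, let $\widehat\beta(h)$ be the root in $b$ of
$$\sum_{i=1}^n\psi_1(\widehat u_i-b\widehat\eta_i)\,\psi_2(\widehat\eta_i).$$

The third step estimates $g$ and is not needed here. So that moments exist, we truncate $\widehat\beta(h)$ to $[-n,n]$, and set it to $0$ if the root is not unique.

Fix an even $\nu\ge2$ and $0<\alpha<1/\{3\nu(2\nu+1)\}$. A *selector* is any statistic $\widehat h$ with values in $H_n=[n^{-1+\alpha},n^{-\alpha}]$. Its risk is
$$\mathcal R_\beta(\widehat h)=nE_\beta\big(\widehat\beta(\widehat h)-\beta\big)^2 .$$
The parameter $\beta$ ranges over a compact interval $\Theta$ of positive length, which may be arbitrarily short, while $\phi_0$, $\phi_1$ and the error distributions stay fixed. Our lower bounds therefore apply even to selectors that know these objects. We make the following assumptions.

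**A.1.** The design is $t_i=(i-1/2)/n$, $i\in\mathcal I$, and $\phi_0,\phi_1$ have $\nu+1$ continuous derivatives on $\mathbb R$. One of the following holds:

a) $\mathcal I=\{1,\dots,n\}$, the functions have period one, and $t_j-t_i$ is computed modulo one;

b) $\nu=2$ and $\mathcal I=\{i\in\mathbb Z:-n^{-\alpha}\le t_i\le1+n^{-\alpha}\}$.

**A.2.** The pairs $\mathbf z_i=(\eta_i,\epsilon_i)$ are i.i.d., with independent symmetric components. The variable $\eta$ is nondegenerate and $\epsilon$ has an absolutely continuous density $f$. Both $\eta$ and $f'(\epsilon)/f(\epsilon)$ have finite moments of all orders.

**A.3.** The functions $\Psi_0,\Psi_1,\psi_1,\psi_2$ are odd, infinitely differentiable, and bounded together with each derivative. Moreover, $\Psi_0',\Psi_1',\psi_1'>0$, and $u\psi_2(u)>0$ for $u\ne0$.

**A.4.** The kernel is even, infinitely differentiable and supported in $[-1,1]$, with $\int K=1$ and $\int u^lK(u)du=0$ for $1\le l<\nu$. We write $\mu_\nu=\int u^\nu K(u)du$.

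Design points outside $[0,1]$, as in **A.1** b), were also used by Boente and Rodriguez (2008) to remove border effects. No moment of $\epsilon$ is required, so normal errors with Cauchy contamination are allowed.

The influence function of the estimator and the efficient score are
$$\chi(\eta,\epsilon)=\frac{\psi_2(\eta)\psi_1(\epsilon)}{E[\eta\psi_2(\eta)]\,E\psi_1'(\epsilon)},\qquad S(\eta,\epsilon)=-\eta\,\frac{f'(\epsilon)}{f(\epsilon)} .$$
Thus $\sigma_{\mathrm R}^2=E\chi^2$, $\sigma_{\mathrm E}^2=1/ES^2$ and $E[\chi S]=1$. Put $Z=n^{-1/2}\sum_{i=1}^n\chi(\mathbf z_i)$.

For $k=0,1$ define
$$u_k^*=\frac{\Psi_k(u_k)}{E\Psi_k'(u_k)},\qquad \Lambda_k(a)=\frac{E\Psi_k(u_k+a)}{E\Psi_k'(u_k)},\qquad b_k(t)=\frac{\mu_\nu}{\nu!}\,\frac{d^\nu}{dr^\nu}\Lambda_k\big(\phi_k(r)-\phi_k(t)\big)\Big|_{r=t}.$$
When $\nu=2$ we have $b_k=\mu_2\phi_k''/2$. With $v=\beta u_1^*-u_0^*$ and $D=E\psi_2'(\eta)/E[\eta\psi_2(\eta)]$, the bias constants are
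$$A_1=D\int_0^1b_1(b_0-\beta b_1)\,dt,\qquad A_0=K(0)\,E\Big[v\,\frac{\partial\chi}{\partial\epsilon}\Big]-D\,E[v\,u_1^*]\int K^2. \tag{2}$$
Both are continuously differentiable in $\beta$. All results after Theorem 3.1 also require

**A.5.** $\sigma_{\mathrm R}>\sigma_{\mathrm E}$, and $A_0A_1\neq0$ on $\Theta$.

## 3 Mean square error with a data–driven bandwidth

### 3.1 An expansion valid for every selector

Write
$$B(h)=\sqrt n\Big(A_1h^{2\nu}+\frac{A_0}{nh}\Big),\qquad \bar B(h)=\sqrt n\Big(h^{2\nu}+\frac1{nh}\Big).$$

**Theorem 3.1.** *Under **A.1** to **A.4** there is $c>0$ such that, uniformly over $\beta\in\Theta$ and over all selectors,*
$$\mathcal R_\beta(\widehat h)=\sigma_{\mathrm R}^2+EB(\widehat h)^2+2E[ZB(\widehat h)]+O\big(n^{-c}X\{X+\mathrm{sd}(\log\widehat h)\}\big), \tag{3}$$
*where $X^2=E\bar B(\widehat h)^2$. In particular, $\mathcal R_\beta(h)=\sigma_{\mathrm R}^2+B(h)^2+O(n^{-c}\bar B(h)^2)$ for deterministic $h\in H_n$.*

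Let $h_*=n^{-1/(2\nu+1)}$ and $\rho=\sqrt n\,h_*^{2\nu}$, so that $\rho^2=n^{-(2\nu-1)/(2\nu+1)}$. Under **A.5**,
$$\rho\le\bar B(h)\le C\big(|B(h)|+\rho\big)\qquad\text{for all }h>0. \tag{4}$$
For the upper bound, note that either one term of $B$ is at least twice the other in absolute value, or $h\asymp h_*$. It follows that the best deterministic bandwidth is asymptotically equivalent to the minimizer of $B^2$, which is
$$\Big|\frac{A_0}{2\nu A_1}\Big|^{1/(2\nu+1)}h_*\quad\text{if }A_0A_1>0,\qquad\qquad \Big|\frac{A_0}{A_1}\Big|^{1/(2\nu+1)}h_*\quad\text{if }A_0A_1<0. \tag{5}$$

**Remark 3.1.** The expression for $A_0$ vanishes when $\beta=0$, and also for linear smoothers, where $v=-\epsilon$. It does not vanish in general, as Section 4 shows. The derivation of expansion (14) in Boente and Rodriguez (2008) records a term with mean $O((nh^2)^{-1/2})$, but does not carry it into the final formula. When $A_0\ne0$, the excess $\mathcal R_\beta(h_{\mathrm R,opt})-\sigma_{\mathrm R}^2$ has order $n^{-(4\nu-3)/(4\nu+1)}$. For $\nu=2$ this is $n^{-5/9}$, whereas their formula gives $n^{-7/9}$ and the bandwidth (5) achieves $O(n^{-3/5})$.

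### 3.2 The best possible selector

The term $E[ZB(\widehat h)]$ in (3) is zero for a deterministic bandwidth. Two ingredients allow us to make it negative. The first is an estimate of the bias, read from the path $h\mapsto\widehat\beta(h)$ in the spirit of Ruppert (1997):
$$\widehat A_1=n^{2\nu\alpha}\big\{\widehat\beta(n^{-\alpha})-\widehat\beta(h_*)\big\},\qquad \widehat A_0=n^{\alpha}\big\{\widehat\beta(n^{-1+\alpha})-\widehat\beta(h_*)\big\}.$$
Let $\widehat B$ denote $B$ computed with these constants.

The second is a statistic that is correlated with $Z$ but asymptotically free of $\beta$. Let $\Omega$ be the set of infinitely differentiable functions $\omega(\eta,\epsilon)$ with compact support that are odd in each argument and satisfy $E[S\omega]=0$. For $\omega\in\Omega$ put
$$\widehat T=n^{-1/2}\sum_{i=1}^n\omega\big(\widehat\eta_i,\ \widehat u_i-\widehat\beta(h_*)\widehat\eta_i\big),$$
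with residuals computed at $h_*$. Define
$$\widehat h_\omega=\text{the smallest minimizer over }H_n\text{ of }|\widehat T+\widehat B(h)|. \tag{6}$$
This rule steers the estimator towards the pilot value $\widehat\beta(h_*)-\widehat T/\sqrt n$. Warwick and Jones (2005) used a pilot in a related way to choose a robustness constant.

**Theorem 3.2.** *Under **A.1** to **A.5**,*
$$\lim_{n\to\infty}\ \inf_{\widehat h}\ \sup_{\beta\in\Theta}\mathcal R_\beta(\widehat h)=\begin{cases}(\sigma_{\mathrm R}^2+\sigma_{\mathrm E}^2)/2&\text{if }A_0A_1>0,\\[2pt] \sigma_{\mathrm E}^2&\text{if }A_0A_1<0,\end{cases}$$
*where the infimum is over all selectors. For each $\kappa>0$ there is $\omega\in\Omega$, depending only on $\kappa$, the scores and the error distributions, for which the limiting maximum risk of (6) is within $\kappa$ of this value.*

When the two constants have the same sign, the bandwidth can move the estimator in one direction only. That direction is the useful one for half of the samples.

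## 4 An Example

Take the uncontaminated Monte Carlo model of Boente and Rodriguez (2008), with standard normal errors, $\beta=1$, $\phi_1(t)=5^t/\log5$ and $\nu=2$. We allow both signs in $g(t)=1\pm10t^2$. Let $K\ge0$ satisfy **A.4**, and let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. We use this score in every step, with the true scales: $\Psi_1=\psi_1=\psi_2=\psi$ and $\Psi_0=\psi(\cdot/\sqrt2)$.

Here $E\psi'(\eta)=E[\eta\psi(\eta)]=\pi^{-1/2}$, so $D=1$ and $A_1=\pm20\mu_2^2$. For centered jointly normal variables, the arcsine formula for orthant probabilities gives
$$E[\psi(Y_1)\psi(Y_2)]=\frac2\pi\arcsin\frac{\mathrm{Cov}(Y_1,Y_2)}{\sqrt{(1+\mathrm{Var}\,Y_1)(1+\mathrm{Var}\,Y_2)}} .$$
Hence $E(u_1^*)^2=\pi/3$ and $E[u_0^*u_1^*]=2\sqrt2\arcsin 8^{-1/2}$. Moreover, $\partial\chi/\partial\epsilon=\sqrt\pi\,\psi'(\epsilon)u_1^*$, and the weight $\sqrt\pi\,\psi'(\epsilon)$ turns the law of $\epsilon$ into $N(0,1/2)$. This replaces $8^{-1/2}$ by $7^{-1/2}$. Therefore
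$$A_0=-\Big(2\sqrt2\arcsin\frac1{\sqrt7}-\frac\pi3\Big)K(0)-\Big(\frac\pi3-2\sqrt2\arcsin\frac1{\sqrt8}\Big)\int K^2 .$$
The two brackets are approximately $0.049$ and $0.025$, so $A_0<0$. Since $\sigma_{\mathrm R}^2=\pi^2/9$ and $\sigma_{\mathrm E}^2=1$, assumption **A.5** holds on an interval around $\beta=1$.

For $g(t)=1+10t^2$, the choice of bandwidth alone can thus make the robust estimator as efficient as least squares. For $g(t)=1-10t^2$, the limiting minimax risk is exactly $(1+\pi^2/9)/2$.

## 5 Empirical Influence and the Attainable Error

The empirical influence EIF of Boente and Rodriguez (2008) is the absolute change in $\log\widehat h$ caused by one added point, multiplied by the sample size. We use a version that needs the selector at one sample size only. Let $\mathrm{osc}_j(W)$ be the supremum minus the infimum of a statistic $W$ as $(x_j,y_j)$ ranges over $\mathbb R^2$, with the other observations fixed. Define
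$$\Gamma_\beta(\widehat h)=\frac n2\,\max_{j\in\mathcal I}\Big\{E_\beta\big[\mathrm{osc}_j(\log\widehat h)^2\big]\Big\}^{1/2}.$$
If observation $j$ is deleted and $(t_j,x,y)$ is regarded as the added point, then $\frac n2\mathrm{osc}_j(\log\widehat h)\le\sup_{x,y}\mathrm{EIF}(t_j,x,y)$. A bound on EIF is therefore a bound on $\Gamma_\beta$.

Given a level $\Gamma_n$, put
$$\delta=\frac{\Gamma_n}{\sqrt n},\qquad \lambda=\min_{\gamma\in\mathbb R}E|\chi-\gamma S|,\qquad \Delta_\beta=\min_{h>0}\Big\{B(h)^2-2\lambda\delta\,|\dot B(h)|\Big\}, \tag{7}$$
where a dot denotes differentiation with respect to $s=\log h$. By **A.5**, $\lambda>0$.

**Proposition 5.1.** *Assume **A.1** to **A.5** and $1\le\Gamma_n=o(\sqrt n)$. The minimum defining $\Delta_\beta$ is attained at a unique point $s(A_0,A_1)$. At this point $\dot B$ has the sign of $A_1$, and $\bar B\le C(\delta+\rho)$. For fixed signs, $s(A_0,A_1)$ is a Lipschitz function of $(\log|A_0|,\log|A_1|)$, with a constant that depends only on $\nu$. Moreover,*
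$$\Delta_\beta=\begin{cases}\min_hB(h)^2+o(\rho^2)&\text{if }\Gamma_n/n^{1/(2\nu+1)}\to0,\\[2pt] -(4\nu^2\lambda^2+o(1))\,\Gamma_n^2/n&\text{if }\Gamma_n/n^{1/(2\nu+1)}\to\infty.\end{cases}$$

Let $\widetilde T$ be $\widehat T$ truncated at $\pm\delta^{-1/2}$, and let $\Pi$ be the projection onto $\log H_n$. Consider the selector
$$\log\widehat h=\Pi\Big(s(\widehat A_0,\widehat A_1)-\mathrm{sign}(\widehat A_1)\,\delta\,\widetilde T\Big), \tag{8}$$
with $\widehat h=h_*$ if $\widehat A_0\widehat A_1=0$.

**Theorem 5.1.** *Assume **A.1** to **A.5** and $1\le\Gamma_n=o(\sqrt n)$.*

*a) Every sequence of selectors with $\sup_\Theta\Gamma_\beta(\widehat h)\le\Gamma_n$ satisfies*
$$\sup_{\beta\in\Theta}\big\{\mathcal R_\beta(\widehat h)-\sigma_{\mathrm R}^2-\Delta_\beta\big\}\ge-o(\delta^2+\rho^2).$$

*b) Suppose also that $\Gamma_n\ge n^{3\nu\alpha}$. For each $\kappa>0$ there is $\omega\in\Omega$ such that, for large $n$, the selector (8) satisfies $\sup_\Theta\Gamma_\beta(\widehat h)\le\Gamma_n$ and*
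$$\sup_{\beta\in\Theta}\big\{\mathcal R_\beta(\widehat h)-\sigma_{\mathrm R}^2-\Delta_\beta\big\}\le\kappa(\delta^2+\rho^2).$$

In particular, no selector with influence $o(\sqrt n)$ achieves a uniform first order gain. The constant $\lambda$ comes from the same duality between $L^1$ and $L^\infty$ as the most B–robust estimators of Hampel, Ronchetti, Rousseeuw and Stahel (1986).

**Remark 5.1.** Substituting $\widehat A_0,\widehat A_1$ in (5), and projecting onto $H_n$, gives a plug–in rule that needs neither the error distributions nor estimates of derivatives. Under **A.1** to **A.5**, its influence is $O(n^{2\nu\alpha})$ and its risk is $\sigma_{\mathrm R}^2+\min_hB(h)^2+o(\rho^2)$.

The last result concerns selectors that are consistent for $h_{\mathrm R,opt}$. With small influence they have a suboptimal second order rate. Without such a restriction, consistency does not even determine the sign of the second order term.

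**Corollary 5.1.** *Assume **A.1** to **A.5**, fix $\beta\in\Theta$, and let $h_n$ be a positive constant times $n^{-2/(4\nu+1)}$.*

*a) If $\widehat h/h_n\to1$ in probability and $\Gamma_\beta(\widehat h)=o(1/h_n)$, then $\mathcal R_\beta(\widehat h)\ge\sigma_{\mathrm R}^2+(1-o(1))A_0^2/(nh_n^2)$.*

*b) For $0<\kappa<1/4$ there are selectors $\widehat h_+$, $\widehat h_-$ and a constant $C>0$ such that $\widehat h_\pm/h_n\to1$ almost surely and $\mathcal R_\beta(\widehat h_\pm)-\sigma_{\mathrm R}^2\sim\pm Cn^{-\kappa}/(\sqrt n\,h_n)$.*

## 6 Concluding Remarks

In the setting considered, the best deterministic bandwidth does not bound the performance of data–driven ones. It is the right benchmark at the scale $\rho^2$ for selectors with influence $o(n^{1/(2\nu+1)})$. The empirical influence, which was proposed as a diagnostic for outliers, thus also determines what a selector can achieve on clean data.

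The selectors (6) and (8) serve to show that the bounds are sharp. If efficiency is the only aim, changing the scores is simpler. The constant $A_0$ is small in Section 4, so its effect may be visible only in large samples. We have not treated estimated scales, several covariates, or the exact trade–off when $\Gamma_n\asymp\sqrt n$. When $A_0A_1<0$ and $\Gamma_n=o(n^{1/(2\nu+1)})$, our bounds do not resolve terms smaller than $\rho^2$.

## P Appendix: Proofs

Put $m=nh$ and $d=h^\nu+m^{-1/2}$. Then $\bar B\asymp\sqrt n\,d^2$, and on $H_n$
$$h+d+(\sqrt n\,d)^{-1}\le Cn^{-\alpha/2}. \tag{P.1}$$
Positive constants $C$ and $c$ may change from line to line. All bounds are uniform in $\beta$, $h$ and the indices. Functions of $h$ are also written as functions of $s=\log h$.

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-l})$ for every $l$. Following Erdős, Knowles and Yau (2013), we write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le n^\kappa y$ w.o.p. for every $\kappa>0$. This holds when $\|Y\|_p\le C_py$ for all $p$. Every variable whose expectation we take has moments that grow at most polynomially in $n$, so exceptional events contribute $O(n^{-l})$ for every $l$.

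Riemann sums with mesh $1/m$ of a smooth function of compact support have error $O(m^{-l})$ for every $l$. Taylor's formula therefore gives, for $F$ with $\nu+1$ continuous derivatives and $1\le i\le n$,
$$\sum_jw_{ij}F(t_j)=F(t_i)+\frac{\mu_\nu}{\nu!}h^\nu F^{(\nu)}(t_i)+O(h^{\nu+1}). \tag{P.2}$$

The error $a_{ki}=\widehat\phi_k(t_i)-\phi_k(t_i)$ is a root of
$$P_{ki}(a)=\sum_jw_{ij}\Psi_k\big(u_{kj}+\phi_k(t_j)-\phi_k(t_i)-a\big)\big/E\Psi_k'(u_k).$$
Set $\xi_{ki}=P_{ki}(0)$ and $\pi_{ki}=-P_{ki}'(0)-1$; we call these the local averages. Let $\widehat\epsilon_i=\widehat u_i-\beta\widehat\eta_i$ and $L(a_1,a_0)=(-a_1,\beta a_1-a_0)$. Then $\widehat{\mathbf z}_i=(\widehat\eta_i,\widehat\epsilon_i)=\mathbf z_i+L(a_{1i},a_{0i})$. Before truncation, $\widehat\theta=\widehat\beta(h)-\beta$ is the root of the decreasing function
$$M(\theta)=n^{-1}\sum_{i=1}^n\chi(\widehat\eta_i,\widehat\epsilon_i-\theta\widehat\eta_i).$$

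**Lemma P.1.** *a) $\|\xi_{ki}\|_p+\|\pi_{ki}\|_p\le C_pd$, and $a_{ki}=\xi_{ki}-\xi_{ki}\pi_{ki}+O_\prec(d^3)$.*

*b) For each $l\ge1$, w.o.p. $|\partial_s^l\widehat\beta|\le C_l$ on all of $H_n$.*

*c) W.o.p., the following holds for every $j$ and every replacement of $(x_j,y_j)$. The estimator $\widehat\beta(h)$ changes by $O(1/n)$, and $a_{ki}$ changes by $w_{ij}(\vartheta_k+O(n^{-c}))$, where $\vartheta_k$ is bounded and does not depend on $i$.*

PROOF. a) By symmetry $\Lambda_k(0)=\Lambda_k''(0)=0$, while $\Lambda_k'(0)=1$. Hence (P.2) and Hoeffding's inequality bound the $L^p$ norms of $\xi_{ki}$, $\pi_{ki}$ and $P_{ki}''(0)$ by $C_pd$. Each partial derivative of $P_{ki}$ in $(a,s)$ is bounded by a constant, so a grid in $s$ makes the resulting $\prec$ bounds simultaneous in $h$. Thus, w.o.p., $P_{ki}'\le-1/2$ on a fixed neighborhood of zero, and $P_{ki}$ has a root there that is $O_\prec(d)$.

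There is no other root. Splitting the weights by sign writes $P_{ki}$ as a difference of two bounded monotone functions. Hoeffding's inequality at finitely many values of $a$ then gives $\sup_a|P_{ki}(a)+\Lambda_k(a)|\le\kappa$ w.o.p., for every fixed $\kappa>0$, and $\Lambda_k$ is strictly increasing. Taylor's formula now gives $0=\xi_{ki}-(1+\pi_{ki})a_{ki}+O_\prec(d^3)$, which proves a).

b) W.o.p., $n^{-1}\sum_i(1+|\eta_i|)^l\le C_l$. Hence, simultaneously in $h$, we have $M(0)\prec d$, $M'(0)+1\prec d$ and $|M''|\le C$. So $M'\le-1/2$ on a fixed neighborhood of zero, and $\widehat\theta\prec d$. Implicit differentiation bounds the derivatives in $s$, first of $a_{ki}$ and then of $\widehat\theta$.

c) A replacement changes $P_{ki}$ and $P_{ki}'$ uniformly by $O(|w_{ij}|)$. The root therefore remains unique and moves by $O(|w_{ij}|)$. Let $\vartheta_k$ be the change in $\Psi_k(u_{kj})/E\Psi_k'(u_k)$. At the old root the new function equals $w_{ij}(\vartheta_k+O_\prec(h+d))$, and between the two roots its slope is $-1+O_\prec(d)$. This proves the claim on $a_{ki}$. Since $\chi$ is bounded and Lipschitz, and $\sum_i|w_{ij}|\le C$, the function $M$ changes by $O(1/n)$ on $[-1,1]$. It remains monotone, so its root moves by $O(1/n)$. □

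**Lemma P.2.** *Let $\zeta$ be smooth on $\mathbb R^2$, with $\zeta(-\mathbf z)=\zeta(\mathbf z)$, and suppose that $\zeta$ and each of its derivatives are bounded by a polynomial in $|\eta|$. Then*
$$n^{-1}\sum_{i=1}^n\{\zeta(\widehat{\mathbf z}_i)-\zeta(\mathbf z_i)\}=Q+O_\prec(d^3),$$
*where $EQ=O(d^2)$ and $\|Q-EQ\|_p\le C_pd/\sqrt n$. In particular, $Q\prec d^2$. When $\zeta=\chi$, we also have*
$$\sqrt n\,EQ=B(h)+O\big((h+d)\bar B(h)\big),\qquad \sqrt n\,E[ZQ]=O(d^2).$$

PROOF. Put $\mathbf p_i=L(\xi_{1i},\xi_{0i})$ and $\mathbf q_i=L(\xi_{1i}\pi_{1i},\xi_{0i}\pi_{0i})$. By Lemma P.1 a), the expansion holds with $Q=n^{-1}\sum_{i=1}^nQ_i$, where
$$Q_i=\nabla\zeta(\mathbf z_i)^{\mathrm T}\mathbf p_i-\nabla\zeta(\mathbf z_i)^{\mathrm T}\mathbf q_i+\tfrac12\mathbf p_i^{\mathrm T}\nabla^2\zeta(\mathbf z_i)\mathbf p_i .$$
We call the first term linear and the other two quadratic. Since $\nabla\zeta$ is odd, it has mean zero.

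*Fluctuation.* Replace $\mathbf z_j$ by an independent copy $\mathbf z_j'$. In $L^p$, the term $Q_j$ changes by $O(d)$. The quadratic terms of $O(m)$ other indices change by $O(d/m)$ each. Given $(\mathbf z_j,\mathbf z_j')$, the change in the remaining linear terms is a sum of independent centered variables with weights $O(|w_{ij}|)$, so it is $O(m^{-1/2})$. Thus $Q$ changes by $O(d/n)$ in $L^p$. Burkholder's inequality for the martingale differences of $Q$ gives $\|Q-EQ\|_p\le C_pd/\sqrt n$.

*Mean.* The linear term has mean $m^{-1}K(0)E[\nabla\zeta^{\mathrm T}(-u_1^*,v)]$. Deleting the summand $j=i$ from the local averages makes them independent of $\mathbf z_i$, and changes the quadratic terms by $O(d/m)$. The quadratic terms therefore have total mean $\frac12E[\mathbf p_i^{\mathrm T}(E\nabla^2\zeta)\mathbf p_i]+O(d/m)$. This gives $EQ=O(d^2)$.

For $\zeta=\chi$, we have $E[u_1^*\,\partial\chi/\partial\eta]=0$, and $E\nabla^2\chi$ has zero diagonal and off–diagonal entries $D$. By (P.2), $E\xi_{ki}=h^\nu b_k(t_i)+O(h^{\nu+1})$. The covariance of the two coordinates of $\mathbf p_i$ is $-m^{-1}\{E[vu_1^*]\int K^2+O(h)\}$. Averaging over $i$ gives the stated mean, with the constants (2).

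*Covariance with $Z$.* We must bound $n^{-1}\sum_{i=1}^n\sum_{j=1}^nE[\chi(\mathbf z_j)Q_i]$. For $j=i$, the linear term contributes $O(1/m)$ because $\chi\nabla\chi$ is odd, and the quadratic terms contribute $O(d^2)$. For $j\ne i$, the linear term contributes zero.

Each quadratic term is a finite sum of products $G(\mathbf z_i)Y_1Y_2$, where $Y_1,Y_2$ are local averages. Denote their $j$th summands by $w_{ij}Y_{1j}$ and $w_{ij}Y_{2j}$. Independence gives, for $j\ne i$,
$$E[\chi(\mathbf z_j)G(\mathbf z_i)Y_1Y_2]=w_{ij}\,EG\,\big\{EY_1\,E[\chi(\mathbf z_j)Y_{2j}]+EY_2\,E[\chi(\mathbf z_j)Y_{1j}]\big\}+O(|w_{ij}|/m).$$
In the terms containing $\mathbf q_i$, $EG=0$. In the others, $Y_1$ and $Y_2$ are among the $\xi_{ki}$, so their means are $O(h^\nu)$. Furthermore,
$$\sum_jw_{ij}\,E\big[\chi(\mathbf z)\,\Psi_k(u_k+\phi_k(t_j)-\phi_k(t_i))\big]=O(h^\nu)$$
by (P.2), since the expectation vanishes at $t_j=t_i$ by symmetry. The total is $O(d^2)$ under **A.1** a). Under **A.1** b), the restriction $1\le j\le n$ affects a fraction $O(h)$ of the indices $i$, and for them the last sum is $O(h)$. This adds $O(h^4)$, which is $O(d^2)$ because $\nu=2$. □

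**Lemma P.3.** *Define $r(h)$ by $\sqrt n(\widehat\beta(h)-\beta)=Z+B(h)+r(h)$. There is $c>0$ such that, w.o.p., $|r|+|\dot r|\le n^{-c}\bar B$ on all of $H_n$. Moreover, $E[Zr(h)]=O(n^{-c}\bar B(h)^2)$ for deterministic $h\in H_n$.*

PROOF. Apply Lemma P.2 to $\zeta_l=(-\eta)^l\partial^l\chi/\partial\epsilon^l$ for $l=0,1,2$. These functions have means $0$, $-1$ and $0$. With $e=n^{-1/2}+d^2$ and $Z'=n^{-1/2}\sum_{i=1}^n(\zeta_1(\mathbf z_i)+1)$, we obtain
$$M(0)=\frac Z{\sqrt n}+Q+O_\prec(d^3),\qquad M'(0)=-1+\frac{Z'}{\sqrt n}+O_\prec(d^2),\qquad M''(0)\prec e .$$
Also $\sup|M'''|\prec1$. Hence $\widehat\theta\prec e$ and $\widehat\theta=-M(0)/M'(0)+O_\prec(e^3)$. Since $e\le Cd$,
$$\sqrt n\,\widehat\theta=Z+\sqrt n\,Q+ZZ'/\sqrt n+O_\prec(\sqrt n\,d^3).$$
As $E[Z^2Z']=O(n^{-1/2})$, this gives $E[Zr]=O(d^2+n^{\kappa}\sqrt n\,d^3)$ for every $\kappa>0$. The second claim follows from (P.1).

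The same expansion gives $r\prec(h+d)\bar B+d$, and so $r\prec n^{-\alpha/2}\bar B$. By Lemma P.1 b), w.o.p. $|\partial_s^lr|\le C_l\sqrt n$. A grid argument therefore makes the bound on $r$ simultaneous in $h$. On any unit interval in $s$, the function $\bar B$ varies by a bounded factor, and the Landau–Kolmogorov inequality states that
$$\|\dot r\|_\infty\le C_l\big(\|r\|_\infty+\|r\|_\infty^{1-1/l}\|\partial_s^lr\|_\infty^{1/l}\big).$$
Since $\bar B\ge n^{-1/2}$, taking $l$ large proves the first claim. □

PROOF OF THEOREM 3.1. Let $\widehat s=\log\widehat h$ and $s_0=E\widehat s$. The function $\bar B$ is convex in $s$, so $\bar B(s_0)\le X$. Expand the square of $Z+B(\widehat s)+r(\widehat s)$. By Lemma P.3, $E|2B(\widehat s)r(\widehat s)+r(\widehat s)^2|$ and $E[Zr(s_0)]$ are $O(n^{-c}X^2)$. Also, w.o.p., $|Z|\le n^{c/2}$ and
$$|r(\widehat s)-r(s_0)|\le n^{-c}\,|\widehat s-s_0|\,\{\bar B(\widehat s)+\bar B(s_0)\}.$$
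The Cauchy–Schwarz inequality gives $E|Z\{r(\widehat s)-r(s_0)\}|\le Cn^{-c/2}X\,\mathrm{sd}(\widehat s)+O(n^{-l})$ for every $l$. This proves (3). □

For the lower bounds we integrate by parts against a prior, as in the van Trees inequality (see Gill and Levit, 1995). Fix a continuously differentiable density $q$ on $\Theta$ that vanishes at the endpoints and has $\int q'^2/q<\infty$. Let $S_n=n^{-1/2}\sum_{j\in\mathcal I}S(\mathbf z_j)$ and $T_\gamma=Z-\gamma S_n$. Then $T_\gamma=n^{-1/2}\sum_{j\in\mathcal I}\tau_j$, where the $\tau_j$ are independent and symmetric and have bounded moments of every order. Note that $|\mathcal I|/n\to1$.

**Lemma P.4.** *For every selector, $\int q\,E_\beta[S_nB(\widehat h)]\,d\beta=O(n^{-c}\int qX^2d\beta)$. Hence, after integration against $q$, formula (3) holds with $Z$ replaced by $T_\gamma$, for any fixed $\gamma$.*

PROOF. By **A.2** the joint density is continuously differentiable in $\beta$, in the $L^1$ sense. So $\partial_\beta E_\beta W=\sqrt n\,E_\beta[S_nW]$ for every bounded statistic $W$. Integration by parts shows that the integral equals
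$$-n^{-1/2}\int\Big\{(qA_1)'\,E_\beta\big[\sqrt n\,\widehat h^{2\nu}\big]+(qA_0)'\,E_\beta\big[(\sqrt n\,\widehat h)^{-1}\big]\Big\}d\beta .$$
Its absolute value is at most $Cn^{-1/2}(\int qX^2)^{1/2}$. It remains to use $X\ge\rho$ and $n^{-1/2}/\rho=h_*$. □

**Lemma P.5.** *W.o.p., $|\widehat A_k-A_k|\le n^{-c}$ and $\mathrm{osc}_j(\widehat A_k)\le Cn^{2\nu\alpha-1}$. For $\omega\in\Omega$, let $Z_\omega=n^{-1/2}\sum_{i=1}^n\omega(\mathbf z_i)$. Then $\widehat T-Z_\omega\prec\rho$, and w.o.p. $\mathrm{osc}_j(\widehat T)\le(2\|\omega\|_\infty+n^{-c})/\sqrt n$.*

PROOF. The claims on $\widehat A_k$ follow from Lemma P.3 and Lemma P.1 c).

Take $h=h_*$ and let $N(\theta)=n^{-1}\sum_{i=1}^n\omega(\widehat\eta_i,\widehat\epsilon_i-\theta\widehat\eta_i)$, so that $\widehat T=\sqrt n\,N(\widehat\theta)$. We have $E[\eta\,\partial\omega/\partial\epsilon]=E[S\omega]=0$. Lemma P.2 therefore gives $\sqrt n\,N(0)=Z_\omega+O_\prec(\rho)$ and $N'(0)\prec n^{-1/2}$. Since $N''$ is bounded and $\widehat\theta\prec n^{-1/2}$, we obtain $\widehat T-Z_\omega\prec\rho$.

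Now replace observation $j$ by arbitrary values. The $j$th summand of $\sqrt n\,\widehat T$, if present, stays within $\pm\|\omega\|_\infty$. In the sum over $i\ne j$, first move $\widehat\theta$ by $O(1/n)$, keeping the old residuals. The bounds on $N'$ and $N''$ show that the sum changes by $O_\prec(n^{-1/2})$. Then move the residuals. By Lemma P.1 c), w.o.p. the change is
$$\sum_{i\ne j}w_{ij}\nabla\omega(\mathbf z_i)^{\mathrm T}L(\vartheta_1,\vartheta_0)+O(n^{-c}).$$
This is $O(n^{-c})$ for all replacements at once, because $\sum_{i\neq j}w_{ij}\nabla\omega(\mathbf z_i)\prec m^{-1/2}$. □

We also need an approximation fact. *If $\omega_0\in L^2$ is odd in each argument and $E[S\omega_0]=0$, there are $\omega_l\in\Omega$ with $\omega_l\to\omega_0$ in $L^2$ and $\limsup\|\omega_l\|_\infty\le\|\omega_0\|_\infty$.* To see this, approximate $\omega_0$ by smooth functions of compact support with the same bound, and take their parts $\widetilde\omega_l$ that are odd in each argument. Then set $\omega_l=\widetilde\omega_l-E[S\widetilde\omega_l]\,\omega_\#$, where $\omega_\#$ is a fixed function of the same kind with $E[S\omega_\#]=1$.

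PROOF OF THEOREM 3.2. *Lower bound.* Let $T=T_\gamma$ with $\gamma=\sigma_{\mathrm E}^2$, so that $ET^2\to\sigma_{\mathrm R}^2-\sigma_{\mathrm E}^2$. Every selector has $\mathrm{sd}(\log\widehat h)\le\log n$. By Lemma P.4 and (4), uniformly over selectors,
$$\int q\,\mathcal R_\beta(\widehat h)\,d\beta\ \ge\ \sigma_{\mathrm R}^2-o(1)+\int q\,E\big[(1-o(1))B(\widehat h)^2+2TB(\widehat h)\big]d\beta .$$
The expression in brackets is at least $-(1+o(1))T^2$, which gives the bound $\sigma_{\mathrm E}^2$. If $A_0A_1>0$, then $B$ has the sign of $A_1$, and the expression is nonnegative whenever $A_1T\ge0$. By symmetry, $E[T^2\mathbf 1\{A_1T<0\}]=ET^2/2$. This gives the bound $(\sigma_{\mathrm R}^2+\sigma_{\mathrm E}^2)/2$.

*Upper bound.* Comparing with $h_*$ in (6) shows that $\widehat B(\widehat h_\omega)\prec1$. W.o.p. $|\widehat B-B|\le n^{-c}\bar B$, so (4) gives $\bar B(\widehat h_\omega)\prec1$. By Lemma P.3,
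$$\sqrt n\big(\widehat\beta(\widehat h_\omega)-\beta\big)=Z+\widehat B(\widehat h_\omega)+O_\prec(n^{-c}).$$
At the two ends of $H_n$, w.o.p., $|\widehat B|\ge n^c$, and $\widehat B$ has the signs of $A_0$ and $A_1$ respectively.

If these signs differ, then $\widehat B(\widehat h_\omega)=-\widehat T$ w.o.p., and the risk tends to $E(Z-Z_\omega)^2=E(\chi-\omega)^2$.

If both are positive, then $\widehat B(\widehat h_\omega)=\max(-\widehat T,0)+O(\rho)$ w.o.p., and the risk is $E\max(Z,Z-Z_\omega)^2+o(1)$. If both are negative, the minimum replaces the maximum. The pair $(Z,Z_\omega)$ is symmetric, so the maximum and the minimum have the same second moment. Their squares add up to $Z^2+(Z-Z_\omega)^2$. In both cases the risk therefore tends to $\{\sigma_{\mathrm R}^2+E(\chi-\omega)^2\}/2$.

Finally, let $\omega$ approximate $\omega_0=\chi-\sigma_{\mathrm E}^2S$. Then $E(\chi-\omega)^2$ approaches $\sigma_{\mathrm E}^2$. □

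PROOF OF PROPOSITION 5.1. Replacing $B$ by $-B$ if necessary, assume $A_1>0$. In this proof put $k=2\nu$, and write $B=a+b$ with $a=A_1\sqrt n\,e^{ks}$ and $b=A_0e^{-s}/\sqrt n$. Then $\dot B=ka-b$ and $\ddot B=(k-1)\dot B+kB$.

The product $B\dot B$ has a single zero $s_+$. The function $|B|$ decreases to the left of $s_+$ and increases to infinity to its right, where $B,\dot B,\ddot B>0$. The derivative of $\dot B^2-kB^2$ is $2(k-1)\dot B^2$. Hence, of two points with equal $|B|$, the right one has the larger $|\dot B|$, and every minimizer lies in $[s_+,\infty)$. For $s>s_+$ the criterion in (7) has derivative
$$2B\dot B\,(1-\lambda\delta G),\qquad G=(k-1)/B+k/\dot B .$$
Since $G$ decreases from $\infty$ to $0$, the unique minimizer is the solution of $G=1/(\lambda\delta)$.

For $s>s_+$ we have $|b|\le ka$ and $\ddot B\ge a$. The derivatives of $G$ with respect to $\log|A_0|$ and $\log A_1$ are thus at most $Ca(B^{-2}+\dot B^{-2})$ in absolute value. On the other hand,
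$$|\dot G|=(k-1)\dot B/B^2+k\ddot B/\dot B^2\ge ca(B^{-2}+\dot B^{-2}),$$
because $\dot B\ge a$ if $b<0$, and $\dot B\le kB$ if $b>0$. This proves the Lipschitz property.

By (4), the criterion is at least $c\bar B^2-\rho^2-C\delta\bar B$, while at $h_*$ it is at most $C\rho^2$. So $\bar B\le C(\delta+\rho)$ at the minimizer. This gives the first formula for $\Delta_\beta$, which is the case $\delta=o(\rho)$.

Suppose now that $\rho=o(\delta)$. Since $a|b|^k\asymp\rho^{k+1}$, we have $|b|\le C\rho$ for $s>s_+$. Where $a=O(\delta)$, the criterion then equals $a^2-2k\lambda\delta a+o(\delta^2)$. Minimizing at $a=k\lambda\delta$ gives the second formula. □

**Lemma P.6.** *Let $\Gamma_\beta(\widehat h)\le\Gamma_n$, where $1\le\Gamma_n=o(\sqrt n)$. Put $\widehat s=\log\widehat h$ and $s_0=E\widehat s$. Then $\mathrm{Var}\,\widehat s\le2\delta^2$ for large $n$ and, for fixed $\gamma$,*
$$|E[T_\gamma B(\widehat s)]|\le\delta\,|\dot B(s_0)|\,E|\chi-\gamma S|+o(\delta X),\qquad EB(\widehat s)^2\ge B(s_0)^2-o(X^2).$$

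PROOF. The inequality of Efron and Stein (1981) bounds the variance by the sum over $j$ of the expected conditional variances given all observations but the $j$th. Each conditional variance is at most $\mathrm{osc}_j(\widehat s)^2/4$, which proves the first claim.

Let $V=\widehat s-s_0$. Then $P(|V|>\delta^{1/8})\le2\delta^{7/4}$. Outside this event $B(\widehat s)=B(s_0)+O(\delta^{1/8}X)$, which gives the last claim.

Let $\bar V$ be $V$ truncated at $\pm\delta^{1/8}$, and put $W_1=B(s_0+\bar V)$ and $W_2=B(\widehat s)-W_1$. We have
$$\mathrm{osc}_j(W_1)\le\big(|\dot B(s_0)|+C\delta^{1/8}X\big)\,\mathrm{osc}_j(\widehat s).$$
The midrange of $W_1$ over observation $j$, and $\mathrm{osc}_j(W_1)$, are independent of $\tau_j$. Subtracting the midrange gives $|E[\tau_jW_1]|\le\frac12E|\tau_j|\,E\,\mathrm{osc}_j(W_1)$. Summing over $j$ yields the stated bound for $E[T_\gamma W_1]$.

It remains to show that $E|T_\gamma W_2|=o(\delta X)$. Put $\ell=\log(1/\delta)$ and $\mathcal E=\{|V|>\ell/(8\nu)\}$. Outside $\mathcal E$,
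$$|W_2|\le C\delta^{-1/4}X\,\mathbf 1\{|V|>\delta^{1/8}\}.$$
Hölder's inequality with exponents $7$ and $7/6$ bounds this contribution by $C\delta^{5/4}X$.

The contribution of $\mathcal E$ is at most $CX(E[T_\gamma^2\mathbf 1_{\mathcal E}])^{1/2}$, and $P(\mathcal E)\le C\delta^2/\ell^2$. W.o.p. $n^{-1}\sum\tau_j^2\le C$, and $\delta\ge n^{-1/2}$. Hoeffding's inequality, applied given the $|\tau_j|$, thus shows that $P(T_\gamma^2>C_1\ell)\le C\delta^6$ for a large constant $C_1$. Therefore
$$E[T_\gamma^2\mathbf 1_{\mathcal E}]\le C_1\ell\,P(\mathcal E)+C\delta^3=o(\delta^2).\qquad\square$$

PROOF OF THEOREM 5.1. a) Choose $\gamma$ with $E|\chi-\gamma S|=\lambda$. By Lemmas P.4 and P.6, $\int q\,(\mathcal R_\beta(\widehat h)-\sigma_{\mathrm R}^2)\,d\beta\ge\int qJ_\beta\,d\beta$, where
$$J_\beta=EB(\widehat s)^2-2\lambda\delta|\dot B(s_0)|-o(\delta^2+X^2).$$
By (4), $EB(\widehat s)^2\ge cX^2-\rho^2$, and also $|\dot B(s_0)|\le CX$. So there is $C_0$ such that $X\ge C_0(\delta+\rho)$ implies $J_\beta\ge B(h_*)^2\ge\Delta_\beta$. For the remaining values of $\beta$, the last claim of Lemma P.6 gives $J_\beta\ge\Delta_\beta-o(\delta^2+\rho^2)$. Integration proves a).

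b) By the Hahn–Banach theorem there is $\omega_0$ with $|\omega_0|\le1$, $E[S\omega_0]=0$ and $E[\chi\omega_0]=\lambda$. Its part that is odd in each argument has the same properties. By the approximation fact and a slight rescaling, we can choose $\omega\in\Omega$ with $\|\omega\|_\infty<1$ and $E[\chi\omega]$ as close to $\lambda$ as we wish.

By Lemma P.5 and the Lipschitz property, the selector (8) satisfies, w.o.p.,
$$\tfrac n2\,\mathrm{osc}_j(\widehat s)\le Cn^{2\nu\alpha}+(\|\omega\|_\infty+o(1))\Gamma_n .$$
Since $\mathrm{osc}_j(\widehat s)\le\log n$ always, it follows that $\Gamma_\beta(\widehat h)\le\Gamma_n$ for large $n$.

Let $s_1=s(A_0,A_1)$ and $\widetilde s=\Pi s(\widehat A_0,\widehat A_1)$, with $\widetilde s=\log h_*$ if $\widehat A_0\widehat A_1=0$. We have $\bar B(s_1)\to0$, whereas $\bar B\to\infty$ at both ends of $H_n$ and beyond. Hence, w.o.p., the projections are inactive, $|\widetilde s-s_1|\le Cn^{-c}$ and $|\widehat s-\widetilde s|\le\delta^{1/2}$. The Efron–Stein inequality gives $\mathrm{sd}(\widetilde s)=O(n^{2\nu\alpha-1/2})=o(\delta)$. By Lemma P.5, $\|\widetilde T-Z_\omega\|_2\to0$. Thus $V=\widehat s-E\widetilde s$ satisfies
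$$\|V+\mathrm{sign}(A_1)\,\delta Z_\omega\|_2=o(\delta).$$
Also, w.o.p., $B(\widehat s)=B(E\widetilde s)+V\{\dot B(s_1)+o(\delta+\rho)\}$. Since $EZ=0$ and $E[ZZ_\omega]=E[\chi\omega]$, we obtain
$$E[ZB(\widehat s)]=-\delta\,|\dot B(s_1)|\,E[\chi\omega]+o(\delta^2+\rho^2),\qquad EB(\widehat s)^2=B(s_1)^2+o(\delta^2+\rho^2).$$
Here $X=O(\delta+\rho)$, so (3) yields
$$\mathcal R_\beta(\widehat h)-\sigma_{\mathrm R}^2-\Delta_\beta\le\{C(\lambda-E[\chi\omega])+o(1)\}(\delta^2+\rho^2),$$
with $C$ independent of $\omega$. This proves b). □

PROOF OF REMARK 5.1. The logarithm of (5) is Lipschitz in $(\log|A_0|,\log|A_1|)$. By Lemma P.5, the plug–in rule has influence $O(n^{2\nu\alpha})$ and, w.o.p., relative error $O(n^{-c})$. Hence $EB(\widehat h)^2=\min B^2+o(\rho^2)$ and $\mathrm{sd}(\log\widehat h)=o(\rho)$. Consequently $E[ZB(\widehat h)]=o(\rho^2)$, and (3) gives the result. □

PROOF OF COROLLARY 5.1. Put $b_n=A_0/(\sqrt n\,h_n)$. Since $h_n/h_*\to0$, we have $B(h_n)\sim b_n$, $\dot B(h_n)\sim-b_n$ and $\rho=o(|b_n|)$.

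a) Consistency gives $EB(\widehat h)^2\ge(1-o(1))b_n^2$, and then (4) gives $X^2\asymp EB(\widehat h)^2$. Apply Lemma P.6 with $\gamma=0$ and $\Gamma_n=\max(1,\Gamma_\beta(\widehat h))$. Here $\delta=o(|b_n|)=o(X)$, so the last two terms of (3) are $o(X^2)$.

b) Choose $\omega\in\Omega$ with $A_0E[\chi\omega]<0$, which is possible because $\lambda>0$. Let $\log\widehat h_\pm=\Pi(\log h_n\pm n^{-\kappa}\widehat T)$. Since $\widehat T\prec1$, the Borel–Cantelli lemma gives $\widehat h_\pm/h_n\to1$ almost surely. Linearizing $B$ at $\log h_n$ and using Lemma P.5, we get
$$E[ZB(\widehat h_\pm)]\sim\mp\,n^{-\kappa}b_nE[\chi\omega].$$
Finally, $X=O(|b_n|)=o(n^{-\kappa})$, so $EB(\widehat h_\pm)^2$ and the remainder in (3) are of smaller order. □
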